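# Zipf's law in the history of a least-effort language

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the path followed by greedy cost minimization in the communication model of Ferrer i Cancho and Solé, with $n$ symbols and $n$ equally likely objects, as $n\to\infty$. The search starts from a lexicon without synonyms in which no symbol names more than $\ln n$ objects. We treat two searches: renaming one object at a time, for any listener's weight $\lambda<1/2$, and the original algorithm, which flips matrix entries, for $1/2-1/(20\ln n)\le\lambda<1/2$. With high probability either search visits about $n\ln n$ languages. None of them obeys Zipf's law, but together they do: when each is counted once, the frequency of rank $k$ is $(1+o(1))/(k\ln n)$ for every $k\le n/(\ln n)^{140}$. The same law holds for the single lexical matrix that retains all names ever used, and in this matrix the speaker's and listener's costs are asymptotically equal. The reason is that the search creates a stable ranking of the symbols, along which almost every object follows a record process.

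## I. INTRODUCTION

Word frequencies fall roughly in inverse proportion to their rank. Zipf attributed this law to a compromise between the efforts of speaker and listener [1]. Ferrer i Cancho and Solé turned the proposal into a cost function $\Omega(\lambda)$ on matrices linking objects to symbols, where $\lambda$ is the weight given to the listener [2]. They lowered the cost by random mutations and saw Zipf-like frequencies near a transition in $\lambda$. Whether minimizing this cost can actually cause Zipf's law has been debated since; see [3] for a review.

The exact results have been negative. The transition lies at $\lambda=1/2$ [4], and the most probable optimum there follows an inverse-factorial law [5]. Dickman, Moloney and Altmann [6] showed that Zipfian matrices are a vanishing fraction of the optima. They also showed that equality of the two costs, which Zipf's law requires of an optimum [5], does not imply it. A later numerical survey added to the evidence against the model [7]. Zipf's law has been recovered by adding a logarithmic cost for signals [8], or by imposing a further variational principle on a growing code [9]. As far as we know, it has not been derived from the minimization of the original cost.

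Ref. [6] ends by raising another possibility: Zipf's law might belong to the sub-optimal states through which a language passes. We prove a version of this suggestion, with the cost function unchanged and with equal numbers of objects and symbols. Start from a typical optimum at $\lambda=1/2$, lower $\lambda$ by at most $1/(20\ln n)$, and run the algorithm of [2]. Average the ranked frequencies as in [6], but over the languages visited instead of the optimal ones. For large $n$ the result is Zipf's law with exponent one, from the first rank to rank $n/(\ln n)^{140}$. If mutations are instead renamings of single objects, this holds for every $\lambda<1/2$. The law describes the accumulated history of the language. The frequencies at any one moment are approximately geometric.

Three earlier ideas are close to our argument. The symbol sizes evolve by migration from smaller to larger aggregates, whose mean-field rate equations were studied by Leyvraz and Redner [10]; the geometric profile corresponds to one of their exact scaling solutions. Mixing over a broadly distributed hidden variable, here time, is a known source of Zipf's law [11]. Closest is the sample-space reducing process of Corominas-Murtra, Hanel and Thurner [12]. There a walker jumps to a uniformly chosen lower state of a *given* ordered list and visits state $k$ with probability $1/k$, which is also Rényi's law for records [13]. The least-effort model has no given list: all symbols are equivalent, and all objects interact through the cost. Our main task is to prove that the minimization produces such a list and then respects it.

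Section II describes the model and states the results. We prove them for renamings in Sec. III and transfer them to the original algorithm in Sec. IV. Section V discusses their scope, and the Appendix contains the concentration estimates.

## II. MODEL

There are $n$ equally likely objects and $n$ symbols, and we write $\ell=\ln n$. A *lexical matrix* $\mathsf A$ has $A_{ji}=1$ if symbol $i$ names object $j$, and $A_{ji}=0$ otherwise. Each row sum $d_j$ must be at least one. The names of an object are used equally often, so symbol $i$ has frequency

$$
p_i=\frac{b_i}{n},\qquad b_i=\sum_j\frac{A_{ji}}{d_j}. \tag{1}
$$

The speaker's cost $\alpha$ is the entropy of the symbol. The listener's cost $\beta$ is the conditional entropy of the object given the symbol. Both are divided by $\ell$. With $f(x)=x\ln x$, the chain rule for entropy gives [6]

$$
\alpha=1-\frac1{n\ell}\sum_i f(b_i),\qquad \alpha+\beta=1+\frac1{n\ell}\sum_j\ln d_j. \tag{2}
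$$

The total cost $\Omega=\lambda\beta+(1-\lambda)\alpha$ therefore satisfies

$$
n\ell\,\Omega=\lambda\sum_j\ln d_j-(1-2\lambda)\sum_i f(b_i)+(1-\lambda)n\ell. \tag{3}
$$

Call $\mathsf A$ *synonym-free* if every $d_j=1$. These matrices are the minima at $\lambda=1/2$. For $\lambda<1/2$ the minima are the matrices that use a single symbol.

We consider two searches. Each accepts a proposal only if it is a lexical matrix of strictly lower cost.

* The *renaming search* picks an object and a symbol uniformly at random and proposes that symbol as the object's new name. Here $\lambda\in[0,1/2)$ is arbitrary.
* The *flip search* of [2] flips every entry independently with probability $\nu>0$, and accepts or rejects the result as a whole. We assume $\nu=O(n^{-2})$, as in [2, 6], and

$$
\frac12-\frac1{20\ell}\le\lambda<\frac12. \tag{4}
$$

A starting matrix $\mathsf A_0$ is *admissible* if it is synonym-free and every $b_i\le\ell$. One-to-one lexicons, the optima for $\lambda>1/2$, are admissible. A uniformly chosen optimum at $\lambda=1/2$ is admissible except with probability at most $n/\lceil\ell\rceil!\to0$. The flip search run at $\lambda=1/2$ from the all-ones matrix, as in [6], ends in exactly this uniform distribution, because the cost is then invariant under permutations within each row.

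Let $\mathsf A_1,\dots,\mathsf A_N$ be all the matrices accepted. We attach three rank-frequency distributions to this history.

1. The *ensemble* frequency $P_1(k)$ is the mean, over $\mathsf A_1,\dots,\mathsf A_N$, of the $k$-th largest frequency.
2. The *corpus* frequency $P_2(k)$ is the $k$-th largest of the numbers $N^{-1}\sum_m p_i(\mathsf A_m)$. It describes a corpus to which each accepted language contributes equally.
3. The *dictionary* $\mathsf D$ is the entrywise maximum of $\mathsf A_0,\dots,\mathsf A_N$. It is itself a lexical matrix, and $P_3(k)$ is its $k$-th largest frequency according to Eq. (1). No weighting of the history is involved.

Throughout, "with high probability" means with probability tending to one as $n\to\infty$. Error terms are uniform in the ranks and times under consideration.

**Theorem 1.** *From an admissible start, run the renaming search with $0\le\lambda<1/2$, or the flip search with $\nu=O(n^{-2})$ and $\lambda$ in the range (4). With high probability, $N=(1+o(1))\,n\ln n$ and*

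$$
P_a(k)=\frac{1+o(1)}{k\ln n}\qquad\text{for } a=1,2,3 \text{ and all } 1\le k\le n\ell^{-140}. \tag{5}
$$

*Moreover, the dictionary has $\alpha=\tfrac12+o(1)$, $\beta=\tfrac12+o(1)$ and $\alpha+\beta=1+O(\ln\ell/\ell)$.*

The ranks in Eq. (5) carry all but $o(1)$ of the probability. We have not tried to optimize the power of $\ell$.

The search ends with a one-word language, but Zipf's law appears in the tail long before this. Suppose we stop while the speaker's cost is still about $\theta>0$, so that at least $n^{\theta-o(1)}$ symbols remain in use.

**Theorem 2.** *Under the same assumptions, fix $\theta,\epsilon>0$ with $\theta+\epsilon<1$, and stop at the first accepted matrix with $\alpha\le\theta$. With high probability, the three distributions of this shorter history satisfy*

$$
P_a(k)=\frac{1+o(1)}{(1-\theta)\,k\ln n}\qquad\text{for all } n^{\theta+\epsilon}\le k\le n\ell^{-140}. \tag{6}
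$$

## III. STATES VISITED BY THE SEARCH

This section concerns the renaming search. Since $f$ is strictly convex, Eq. (3) shows that moving an object from symbol $i'$ to symbol $i\ne i'$ lowers the cost exactly when $b_i\ge b_{i'}$. Only the sequence of accepted matrices matters, so we may work in continuous time. Give each pair $(j,i)$ an independent Poisson clock of rate one. When it rings, object $j$ moves to symbol $i$ if this lowers the cost.

The idea of the proof is as follows. If the ranking of the symbols were strict and never changed, about $ne^{-kt}$ objects would lie outside the first $k$ symbols at time $t$. The $k$-th symbol would then receive about $\int_0^\infty ne^{-kt}dt=n/k$ objects in all. In fact the process starts with massive ties, and symbols can overtake each other. We must show that this does not alter the count.

We fix

$$
K=\lfloor n\ell^{-130}\rfloor,\qquad \Delta=n\ell^{-60},\qquad t_*=\frac{48\ln\ell}{K},
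$$

and write $H_k=\sum_{r\le k}1/r$.

### A. Weight of the leading symbols

For a set $S$ of symbols, let $Y_S(t)$ be the number of objects whose name at time $t$ is outside $S$. Put $T_k(t)=\min_{|S|=k}Y_S(t)$. The minimum is attained by any set of $k$ most frequent symbols. Two comparisons hold regardless of ties.

First, $T_k$ never increases. Before a move from $i'$ to $i$ we can choose a minimizing set that contains $i$ if it contains $i'$, and the move does not increase $Y_S$ for this set. Moreover, if $S$ is a minimizing set, each of the $kT_k$ clocks joining an outside object to a symbol of $S$ triggers a move that lowers $T_k$. Comparison with a pure death process shows that $T_k(t)$ is stochastically at most $\mathrm{Bin}(n,e^{-kt})$.

Second, an object cannot enter $S$ unless one of its clocks for $S$ rings. Given the state at time $u\le t$, the variable $Y_S(t)$ is therefore stochastically at least $\mathrm{Bin}(Y_S(u),e^{-|S|(t-u)})$.

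Let $R_S(t)$ count the rings up to time $t$ of clocks $(j,i)$ with $i\in S$ and $j$ outside $S$ just before the ring. Its integrated rate is $\Lambda_S(t)=|S|\int_0^tY_S(u)\,du$. The following bounds are proved in the Appendix.

**Lemma 1.** *With high probability, all of the following hold.*

*(a) The search ends by time $3\ell$. For all $1\le k\le2K$, $|S|\le2K$ and $0\le u\le t\le3\ell$,*

$$
T_k(t)\le ne^{-kt}+\Delta,\qquad Y_S(t)\ge Y_S(u)\,e^{-|S|(t-u)}-\Delta. \tag{7}
$$

*(b) $R_S(t)\le\Lambda_S(t)+\Delta$ whenever $|S|\le2K$ and $\Lambda_S(t)\le2n$.*

*(c) Every object moves at most $2\ell^3$ times in all, and at most $6\ell/\ln\ell$ times up to $t_*$. The clocks of each symbol ring at most $2nt_*$ times in total up to $t_*$.*

These bounds hold for all sets at once, so they apply to sets chosen after seeing the whole history. Admissibility gives $Y_S(0)\ge n-2K\ell\ge n-\Delta$, and hence

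$$
Y_S(t)\ge ne^{-|S|t}-2\Delta. \tag{8}
$$

Thus $T_k(t)=ne^{-kt}+O(\Delta)$ for $k\le 2K$, a geometric profile. Zipf's law would instead give $T_k/n\to2/3$ at $k\approx n^{1/3}$ and $T_k/n\to1/3$ at $k\approx n^{2/3}$. No value of $t$ allows both, so no individual matrix in the history is Zipfian.

### B. Emergence of a fixed ranking

Given a list $\pi=(\pi_1,\dots,\pi_M)$ of distinct symbols, let $\xi_{jr}$ be the time of the first ring of clock $(j,\pi_r)$. Call $r$ a *record* of $j$ if $\xi_{jr}<\xi_{jr'}$ for all $r'<r$. For a deterministic list, the events that $r=1,\dots,M$ are records of $j$ are independent and have probabilities $1/r$ [13]. Also,

$$
\mathrm{Prob}[\,r\text{ is a record of }j,\ \xi_{jr}>t\,]=\frac{e^{-rt}}{r}. \tag{9}
$$

Our list will depend on the clocks, so we need averages that are uniform over lists.

**Lemma 2.** *Fix a family of at most $n^{3K}$ functions $\varphi:(0,\infty)^M\to[0,\ell^2]$, each with its own $M\le2K$. With high probability, for every $\varphi$ in the family and every list $\pi$ of the corresponding length,*

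$$
\Big|\sum_j\varphi(\xi_{j1},\dots,\xi_{jM})-n\langle\varphi\rangle\Big|\le\Delta,
$$

*where $\langle\varphi\rangle$ is the mean for independent exponential arguments of rate one.*

Indeed, for a fixed list the terms are independent. Hoeffding's inequality [14] and a union bound give a failure probability of at most $2n^{5K}\exp(-2n\ell^{-124})$, which tends to zero. ∎

We apply the lemma to finitely many kinds of function. Each kind is indexed by $M$, a subset of $\{1,\dots,M\}$, and at most one time on a grid of mesh $n^{-5}$ covering $[0,3\ell]$, so the bound on the size of the family is met. The time-dependent functions are monotone in time, with means that are $2K$-Lipschitz, so the estimate extends to all $t\le3\ell$ with error $O(\Delta)$. Counts of records are truncated at $\ell^2$. By the Chernoff bound this changes their means by less than $n^{-2}$.

**Proposition 3.** *With high probability there is a list $\pi$ of length $M\in[K/2,2K]$ for which all but $O(n\ell^{-4})$ objects $j$ are* regular, *in the following sense.*

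*(i) At every time $t$, the name of $j$ is $\pi_r$, where $r$ is the least index with $\xi_{jr}\le t$. If there is no such index, its name is not on the list.*

*(ii) $\min_r\xi_{jr}\le t_*$.*

*(iii) The number of records of $j$ is within $\ell^{2/3}$ of $H_M$.*

By (i), the listed names that a regular object ever bears are exactly its records. The proof has three steps.

*Step 1: nested sets.* Put $\eta=\ell^{-5}$, $k_1=1$ and $k_{q+1}=\lceil(1+\eta)k_q\rceil\le2k_q$. Let $Q$ be the last index with $k_Q\le K$, so that $Q=O(\ell^6)$ and $k_Q\ge K/2$. Let $S_q$ be a set of $k_q$ most frequent symbols at time $t_q=24\ln\ell/k_q$.

Read backward in time, Eq. (7) shows that $S_q$ was already nearly the leading set at every $u\le t_q$:

$$
Y_{S_q}(u)\le e^{k_q(t_q-u)}\big[T_{k_q}(t_q)+\Delta\big]\le ne^{-k_qu}+2n\ell^{-36}. \tag{10}
$$

Take $q'<q$, and write $k=k_q$, $k'=k_{q'}$, $h=|S_{q'}\setminus S_q|$ and $u=1/k$. We have the identity

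$$
Y_{S_q\cup S_{q'}}+Y_{S_q\cap S_{q'}}=Y_{S_q}+Y_{S_{q'}}.
$$

At time $u$, bound the left side below by Eq. (8) and the right side above by Eq. (10). This gives

$$
e^{-(k+h)u}+e^{-(k'-h)u}-e^{-ku}-e^{-k'u}=O(\ell^{-36}).
$$

The expression on the left equals $(e^{hu}-1)(e^{-k'u}-e^{-(k+h)u})$. It is at least $(h/k)^2/(2e)$, because $h\le k'\le k$. Hence $h=O(k\ell^{-18})$. Summing over $q'$, we find that the nested sets $U_q=S_1\cup\dots\cup S_q$ satisfy

$$
k_q\le|U_q|\le k_q\big(1+O(\ell^{-12})\big). \tag{11}
$$

Let $B_q=U_q\setminus U_{q-1}$, with $U_0$ empty. Define $\pi$ by listing the blocks $B_1,\dots,B_Q$ in turn, in any order within a block. Its length $M=|U_Q|$ lies in $[K/2,2K]$.

*Step 2: almost every object enters each $U_q$ at its first opportunity and stays.* A *fault* at level $q$ is either of two events in $[0,t_q]$: a ring counted by $R_{U_q}$ that does not move the object, or a move out of $U_q$. The decrease of $Y_{U_q}$ is the number of entries minus the number of exits. The number of faults is therefore exactly

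$$
R_{U_q}(t_q)-\big[Y_{U_q}(0)-Y_{U_q}(t_q)\big].
$$

Since $Y_{U_q}\le Y_{S_q}$, Eqs. (10) and (11) give

$$
\Lambda_{U_q}(t_q)\le|U_q|\Big(\frac n{k_q}+2n\ell^{-36}t_q\Big)\le n+O(n\ell^{-12}).
$$

By Lemma 1(b), the same bound holds for $R_{U_q}(t_q)$. Also $Y_{U_q}(0)\ge n-\Delta$ and $Y_{U_q}(t_q)=O(n\ell^{-24})$. Thus there are $O(n\ell^{-12})$ faults at each level, and $O(n\ell^{-6})$ in all.

Discard the objects involved in a fault, and the at most $2K\ell$ objects that start in $U_Q$. Discard also any object that, for some $q$, has no ring for $U_q$ by time $t_q/2$. By Lemma 2 there are at most $Q(n\ell^{-12}+O(\Delta))=O(n\ell^{-6})$ of these.

A remaining object enters $U_q$ at its first ring for $U_q$ and stays until $t_q$. We show by induction on $q$ that it stays forever. The single symbol of $U_1$ names more than half the objects at time $t_1$, so it never again loses one. For $q>1$, the object has entered $U_{q-1}\subset U_q$ by time $t_{q-1}/2\le t_q$, and by induction it remains there.

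*Step 3: order within the blocks.* Call $j$ *ambiguous* if, for some $q$, the first two distinct symbols of $U_q$ that ring for $j$ both belong to $B_q$. Equation (11) gives $|B_q|\le1+2\eta|U_q|$. For any fixed list and block boundaries obeying this bound, the probability of ambiguity is at most

$$
\sum_{q:\,|B_q|\ge2}\frac{|B_q|(|B_q|-1)}{|U_q|(|U_q|-1)}\le4\eta\sum_q\frac{|B_q|}{|U_q|}\le4\eta H_M=O(\ell^{-4}).
$$

By Lemma 2, with the block boundaries as the indexing subset, only $O(n\ell^{-4})$ objects are ambiguous. Discard them too.

By Step 2, a remaining object is off the list until some block rings for it, and afterward lies in the lowest-numbered block that has rung for it. Since it is not ambiguous, only one symbol of that block has rung, and this symbol must be its name. This proves (i). Property (ii) follows from $t_Q\le t_*$. For a fixed list, the Chernoff bound shows that (iii) fails with probability at most $2\exp(-c\ell^{1/3})$, with $c>0$ a constant. A last use of Lemma 2 completes the proof. ∎

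### C. Rank-frequency relation

We use two elementary facts about ranked vectors. Here $x_{(k)}$ denotes the $k$-th largest coordinate of $x$.

**(A)** *If $\sum_{r\le k}x_{(r)}=H_k+O(1/\ell)$ for $k\le n\ell^{-135}$, then $x_{(k)}=(1+O(\ell^{-1/2}))/k$ for $k\le n\ell^{-136}$.*

To see this, let $h=\lceil k/\sqrt\ell\,\rceil$. The value $x_{(k)}$ lies between the mean of the $h$ ranked values beginning at $k$ and the mean of the $h$ values ending at $k$. Both means equal $[1+O((h-1)/k)]/k+O(1/(h\ell))$.

**(B)** *Suppose $x_{(r)}=(1+o(1))/r$ for $r\le n\ell^{-136}$, and $\sum|y_i-x_i|\le\delta=o(1)$ once $k_0\ge0$ coordinates are omitted. Then $y_{(k)}=(1+o(1))/k$ for all $k\le n\ell^{-140}$ with $k_0=o(k)$.*

Indeed, at most $g=k_0+\lfloor k\sqrt\delta\rfloor$ coordinates change by more than $\sqrt\delta/k$. Hence $x_{(k+g)}-\sqrt\delta/k\le y_{(k)}\le x_{(k-g)}+\sqrt\delta/k$.

We now prove Theorem 1 for the renaming search. Write $\pi[k]=\{\pi_1,\dots,\pi_k\}$. A regular object is outside $\pi[k]$ exactly when none of its clocks for these symbols has rung. Lemma 2 and Eq. (8) give, for $k\le K/2$ and $t\le3\ell$,

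$$
ne^{-kt}-2\Delta\le T_k(t)\le Y_{\pi[k]}(t)\le ne^{-kt}+O(n\ell^{-4}). \tag{12}
$$

*Number of languages.* Let $G(t)$ be the number of moves after time $t$. For $t\ge t_*$, the moves of a regular object after $t$ correspond to its records with $\xi_{jr}>t$. The other objects make $O(n/\ell)$ moves in all, by Lemma 1(c), and their truncated record counts total $O(n\ell^{-2})$. Equation (9) and Lemma 2 yield

$$
G(t)=n\sum_{r\le M}\frac{e^{-rt}}r+O(n/\ell)=-n\ln(1-e^{-t})+O(n/\ell),\qquad t\ge t_*. \tag{13}
$$

Here the terms with $r>M$ sum to at most $e^{-Mt}/(Mt)\le\ell^{-24}$, and for $t>3\ell$ the statement is trivial. Thus $G(t_*)=n(\ell-O(\ln\ell))$. Only $o(n\ell)$ moves occur up to $t_*$, so $N=(1+o(1))n\ell$.

*Ensemble and corpus.* Let $\tau_m$ be the time of the $m$-th move, and let $k\le n\ell^{-135}$. For both $a=1$ and $a=2$,

$$
\sum_m\Big(1-\frac{Y_{\pi[k]}(\tau_m)}n\Big)\le N\sum_{r\le k}P_a(r)\le\sum_m\Big(1-\frac{T_k(\tau_m)}n\Big).
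$$

By Eq. (12), both bounds are within $O(n\ell^{-3})$ of

$$
\sum_m(1-e^{-k\tau_m})=\int_0^\infty ke^{-kt}G(t)\,dt.
$$

Replace $G(t)$ by $-n\ln(1-e^{-t})=n\sum_{r\ge1}e^{-rt}/r$. On $[t_*,\infty)$ this costs $O(n/\ell)$, by Eq. (13). On $[0,t_*]$ each function contributes $O(kt_*n\ell)=O(n/\ell)$. Therefore

$$
\frac Nn\sum_{r\le k}P_a(r)=\sum_{r=1}^\infty\frac{k}{r(r+k)}+O(1/\ell)=H_k+O(1/\ell). \tag{14}
$$

Fact (A) now gives Eq. (5) for $a=1,2$.

*Dictionary.* Let $c_i$ be the number of regular objects that ever bear the name $i$. By Lemma 2, for every $J\subset\{1,\dots,M\}$,

$$
\sum_{r\in J}c_{\pi_r}=n\sum_{r\in J}\frac1r+O(n\ell^{-2}).
$$

A regular object bears an unlisted name only before $t_*$. Lemma 1(c) then gives $c_i\le\ell+2nt_*$ for unlisted $i$, so any $k\le n\ell^{-135}$ unlisted symbols contribute $O(n/\ell)$ together. It follows that the $k$ largest values of $c_i/n$ sum to $H_k+O(1/\ell)$, and fact (A) applies to them.

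By (iii) and Lemma 1(c), a regular object has $(1+o(1))\ell$ names in $\mathsf D$. Every other object contributes exactly $1/n$ to the total frequency. Hence, uniformly in $i$,

$$
\ell\,p_i(\mathsf D)=(1+o(1))\frac{c_i}n+z_i,\qquad z_i\ge0,\qquad\sum_iz_i=O(\ell^{-3}).
$$

Fact (B), with $k_0=0$, gives Eq. (5) for $a=3$.

Finally, the ranks $k\le n\ell^{-140}$ contribute

$$
(1+o(1))\sum_k\frac{\ln(k\ell)}{k\ell^2}=\frac12+o(1)
$$

to $\alpha(\mathsf D)$. The other ranks have total probability $\mu=o(1)$ and contribute at most $\mu\ln(n/\mu)/\ell=o(1)$. Every row sum of $\mathsf D$ is at most $1+2\ell^3$, so Eq. (2) gives $\alpha+\beta=1+O(\ln\ell/\ell)$. ∎

### D. The case of an interrupted search

We turn to Theorem 2. Let $\sigma$ be the first time at which $\alpha\le\theta$, and fix a small $\gamma>0$.

At time $n^{-\theta-2\gamma}$, Eq. (12) shows that the $\lceil n^{\theta+\gamma}\rceil$ leading symbols carry probability $o(1)$. Every other symbol has frequency at most $n^{-\theta-\gamma}$, so $\alpha\ge\theta+\gamma-o(1)$. At time $n^{-\theta+2\gamma}$, the $\lceil n^{\theta-\gamma}\rceil$ leading symbols carry probability $1-o(1)$, so $\alpha\le\theta-\gamma+o(1)$. Since $\alpha$ decreases at each move, $\sigma=n^{-\theta+o(1)}$. By Eq. (13), the number of matrices accepted by then is

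$$
N_\theta=N-G(\sigma)=(1-\theta+o(1))\,n\ell.
$$

Put $k_0=\lceil n^{\theta+\epsilon/2}\rceil$. From time $\sigma$ until the search ends, $T_{k_0}\le Y_{\pi[k_0]}=O(n\ell^{-4})$. Consider the vector $n^{-1}\sum_mp(\mathsf A_m)$, indexed by rank for $a=1$ and by symbol for $a=2$. Removing the terms with $m>N_\theta$ changes it by $O(\ell^{-3})$ in total, outside $k_0$ coordinates. Fact (B) gives $(N_\theta/n)P_a(k)=(1+o(1))/k$ in the stated range, which is Eq. (6) for $a=1,2$.

For the dictionary, take $\gamma<\epsilon/2$. By Eq. (12), all but $O(n\ell^{-4})$ objects are regular and have at time $\sigma$ a name $\pi_r$ with $n^{\theta-\gamma}<r\le n^{\theta+\gamma}$. Such an object has so far borne $o(\ell)$ unlisted names, together with its records of index at least $r$. By Lemma 2 and the Chernoff bound, all but $O(n\ell^{-4})$ objects have $(1-\theta\mp\gamma+o(1))\ell$ records of index above $n^{\theta\pm\gamma}$.

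Let $\gamma$ tend to zero slowly. Then all but $O(n\ell^{-4})$ objects are regular, lie in $\pi[k_0]$ at time $\sigma$, and have borne $(1-\theta+o(1))\ell$ names. They acquire no further names outside $\pi[k_0]$. Their column counts outside $\pi[k_0]$ therefore differ from the $c_i$ by $O(n\ell^{-3})$ in total. The remaining objects carry total frequency $O(\ell^{-4})$. Applying fact (B) to $(1-\theta)\ell\,p_i$, as before, proves Eq. (6) for $a=3$. ∎

## IV. THE FLIP SEARCH

We show that, under condition (4), the two searches can be coupled so that they accept the same sequence of matrices with high probability. This completes the proofs of both theorems.

Let $\omega=\nu/(1-\nu)=O(n^{-2})$. The probability of flipping exactly the set $F$ of entries is proportional to $\omega^{|F|}$. We may therefore propose each nonempty $F$ in continuous time at rate $\omega^{|F|-2}$. A renaming flips two entries, so it has rate one, as in Sec. III.

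Suppose the current matrix is synonym-free and uses $L$ symbols. Call a row *uprooted* if its present link belongs to $F$. A valid proposal must give each uprooted row a new link. The valid proposals other than single renamings fall into three classes.

*At least three rows are uprooted.* Then $F$ contains an old and a new link in each of three rows. These six entries can be chosen in at most $n^6$ ways. The total rate is at most $n^6\omega^4(1+\omega)^{n^2}=O(n^{-2})$.

*At most two rows are uprooted, and the result has synonyms.* Such a proposal is always rejected. Let $d_j'$ and $b_i'$ refer to the proposed matrix, and put $V=\sum_j\ln d_j'\ge\ln2$. A row that keeps its link transfers weight $1-1/d_j'\le\ln d_j'/(2\ln2)$ to other symbols, while an uprooted row transfers weight one. Hence

$$
\sum_i(b_i'-b_i)_+\le2+\frac V{2\ln2}.
$$

We have $f'\le1+\ell$ on $(0,n]$. Also $f(b_i')\le f(b_i)$ whenever $b_i'<b_i$, since $b_i$ is then a positive integer. For large $n$, condition (4) gives $(1+\ell)(1-2\lambda)/\lambda\le1/4$. By Eq. (3), the change in $n\ell\,\Omega/\lambda$ is at least

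$$
V-\frac14\Big(2+\frac V{2\ln2}\Big)\ge\ln2-\frac58>0.
$$

*Exactly two objects are renamed, and nothing else changes.* If the new names are distinct and both unused, then $\sum_if(b_i)$ cannot increase, and the proposal is rejected. There are at most $n^2(2nL+n)$ other such proposals, each of rate $\omega^2$. Their total rate is $O(L/n)$.

Thus, while the two searches agree, they separate at rate $O(L/n)$. By Eq. (15) of the Appendix, the probability that they separate by time $3\ell$ is $O(\ell^2/n)$. With high probability the renaming search has by then reached a one-symbol matrix. This is a global minimum, so neither search accepts anything further. ∎

## V. CONCLUSIONS

For equal numbers of symbols and objects and an admissible start, we have derived Zipf's law from the minimization of the Ferrer i Cancho–Solé cost. The law holds for the ensemble of languages visited, for their pooled corpus, and for the dictionary of all names used. Equality of the speaker's and listener's costs, imposed as a constraint in [6], emerges in the dictionary as a consequence of the dynamics. These conclusions agree with the negative results of [4–6], which concern the minima.

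The exponent one comes from the probability $1/k$ of a record. It does not depend on the particular form of the entropy: replacing $f$ in Eq. (3) by any strictly convex function leaves the renaming search unchanged. The cost matters only through its preference for symbols that are already more frequent.

The results are asymptotic, and they do not account for the value $\lambda\approx0.41$ reported for small matrices in [2]. For the flip search they cover a window of width of order $1/\ln n$ below the transition. Further below it, proposals that create synonyms can be accepted and our coupling fails. Whether the history remains Zipfian there is open.

## Appendix: Proof of Lemma 1

(a) The first comparison of Sec. III A gives $\langle T_1(3\ell)\rangle\le n^{-2}$, so with high probability the search has ended by time $3\ell$.

Divide $[0,3\ell]$ into $O(\ell n^5)$ cells of length at most $n^{-5}$. For fixed $k$, $S$ and grid times $u\le t$, Hoeffding's inequality shows that each bound in Eq. (7) holds with $\Delta/2$ in place of $\Delta$, except with probability at most $\exp(-n\ell^{-120}/2)$. There are at most $n^{2K+12}=\exp(O(n\ell^{-129}))$ choices, so with high probability all these bounds hold together.

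The clocks have total rate $n^2$, so the probability that some cell contains two rings is $O(\ell/n)$. Otherwise, rounding $u$ and $t$ down to the grid changes each term of Eq. (7) by at most two. This proves (a).

(b) If a counting process $R$ has integrated rate $\Lambda$, then $\exp[zR-(e^z-1)\Lambda]$ is a nonnegative supermartingale for every $z>0$. Consequently,

$$
\mathrm{Prob}\big[\,zR(t)-(e^z-1)\Lambda(t)\ge x\text{ for some }t\,\big]\le e^{-x}.
$$

Take $z=\Delta/(4n)$. If $\Lambda_S\le2n$ and $R_S\ge\Lambda_S+\Delta$, then $zR_S-(e^z-1)\Lambda_S\ge z\Delta-2nz^2=n\ell^{-120}/8$. A union bound over $S$ proves (b).

(c) The number $L(t)$ of symbols in use is at most $n$, and at most $k+T_k(t)$ for every $k$, where $T_k=0$ for $k\ge n$. For $t\ge e/n$, the choice $k=\lceil\ln(nt)/t\rceil$ gives $\langle L(t)\rangle\le1+(1+\ln(nt))/t$. Thus

$$
\Big\langle\int_0^tL(u)\,du\Big\rangle=O\big(t+\ln^2(nt)\big),\qquad t\ge e/n. \tag{15}
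$$

By Markov's inequality, with high probability $\int_0^{3\ell}L\le\ell^3$ and $\int_0^{t_*}L\le\sqrt\ell$.

An object can move only to a symbol in use, so it moves at rate at most $L(t)$. Apply the supermartingale inequality to its moves with $x=2\ell$. Taking $z=1$ bounds the total number of moves by $2\ell^3$. Taking $z=\frac12\ln\ell$ bounds the number up to $t_*$ by $6\ell/\ln\ell$. The rings of a given symbol up to $t_*$ have integrated rate $nt_*\ge\ell^{130}$, and $z=1/2$ bounds their number by $2nt_*$. Each of these $3n$ applications fails with probability at most $n^{-2}$, which proves (c). ∎
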